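# A SPECTRAL GAP OBSTRUCTION TO FINITE CONTROL OF SLOWLY VARYING PARTIALLY OBSERVABLE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a finite, discounted, partially observable Markov decision process can be solved exactly by a finite controller, at least after a small change of its data. In general it cannot. Suppose that under each action the states have distinct, strictly positive signal distributions. Suppose also that each state has a unique cheapest action, not the same for all states. Then, for **every** choice of irreducible transition matrices sufficiently close to the identity, no finite controller, even a randomized one, is optimal at any initial distribution. Hence the models with piecewise linear optimal cost are not dense, for any numbers (at least two) of states, signals and actions.

Furthermore, in these models successive approximation from zero produces exponentially many linear pieces. Under an additional condition on the signals, automatic for two states, finitely transient policies cannot even approximate the optimal cost uniformly. The proofs use a uniform spectral gap theorem of Becker and Breuillard.

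## 1. Introduction

A partially observable Markov decision process is controlled through noisy signals of a hidden chain, the core process. Åström [2] treated it as an observable process whose state is the posterior distribution, or belief. Smallwood and Sondik [16] found that its optimal cost over a finite horizon is piecewise linear. For the infinite horizon, Sondik [17] singled out the finitely transient policies, whose costs keep this form. Sawaki and Ichikawa [14] described these policies by a finite partition of the beliefs which each signal maps cell into cell. They observed that such a policy makes the problem a finite Markov one, and proposed the class as a means of approximating an optimal policy.

The cells serve as the nodes of a finite controller. General finite controllers come within any ε of the optimum (Hansen [8]). Kara and Yüksel [11] and Kutay, Eryilmaz and Shroff [12] study the loss caused by bounded memory, as Hellman and Cover [9] did for a constant hidden state. Madani, Hanks and Condon [13] proved that exact infinite horizon problems are undecidable. Individual models with no optimal finite controller are known, but they leave open whether a slight adjustment of the data restores the finite reduction. We know of no earlier result that excludes this.

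In this paper we exclude it when, under some action, the core process is irreducible and sufficiently slow. We assume that the signal distributions of this action are positive and distinct. We also assume that, in the limit of no motion, the action is strictly best in some states and suboptimal in the others. The remaining actions are arbitrary. Then no finite controller is optimal at any belief near a certain vertex of the simplex (Theorem 3). If all actions are slow, irreducible and informative, this holds at every belief (Corollary). There are no exceptional parameter values. Irreducibility cannot be dropped (Remark 1).

Furthermore, under the same assumptions, the algorithm of [14] started from zero generates exponentially many pieces (Theorem 4). If the log-likelihood vectors also surround the origin, no finitely transient policy is uniformly ε-optimal for small ε (Theorem 2).

The obstruction is that a finite system of cells must forget its starting cell at an exponential rate which does not depend on the number of cells or on the slowness of the chain (Theorem 1). Optimal control of a slow chain needs a longer memory. The uniform rate comes from a theorem of Becker and Breuillard [3], which builds on Breuillard's height gap theorem [6] and is related to his strong Tits alternative [5]. It is the only deep result that we quote. Our lower bounds on memory use coverings that survive perturbation, in the manner of the blenders of Bonatti and Díaz [4]. An affine relative of the phenomenon is the abundance of expansions in bases near one, due to Erdős and Komornik [7] and Akiyama and Komornik [1].

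## 2. Statement of the Problem

Let $\Omega=\{1,\dots,N\}$, $N\ge2$, be the states, $S=\{1,\dots,\Theta\}$ the signals, and $A$ the finite set of actions. A *model* consists of transition matrices $P^b$, signal matrices $\gamma^b=(\gamma^b_{k\theta})$, cost vectors $q^b$ $(b\in A)$, and a discount factor $0<\beta<1$. Models of the same size carry the Euclidean topology.

Beliefs are row vectors in the closed simplex $\Pi$, whose vertices are $e_1,\dots,e_N$. We write $|x|$ for the $\ell_1$ norm and use the induced matrix norm. Put

$$\Gamma^b_\theta=\operatorname{diag}(\gamma^b_{k\theta})_k,\qquad Q^b_\theta=P^b\Gamma^b_\theta,\qquad T(\pi|\theta,b)=\pi Q^b_\theta/|\pi Q^b_\theta| .$$

Functions on $\Pi$ are extended to $\mathbb R^N_+$ by positive homogeneity. Define

$$(U_bf)(x)=xq^b+\beta\sum_\theta f(xQ^b_\theta),\qquad U_*f=\min_bU_bf .$$

We recall some standard facts [14], [16], [17]. The optimal cost satisfies $C^*=U_*C^*$, and $b$ is called *optimal at* $\pi$ if $U_bC^*(\pi)=C^*(\pi)$. The functions $f_0=0$, $f_n=U_*f_{n-1}$ are minima of finitely many linear functions. They and $C^*$ are concave and $L$-Lipschitz for any $L\ge\max|q^b_k|/(1-\beta)$, and $|f_n-C^*|\le L\beta^n$ on $\Pi$. Hence $C^*$ depends continuously on the model, uniformly on $\Pi$.

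A stationary policy $\delta:\Pi\to A$ is *ε-optimal* if its cost satisfies $C(\pi|\delta)\le C^*(\pi)+\varepsilon$ for all $\pi\in\Pi$, as in [14].

**Definition 1.** A stationary policy $\delta$ is *finitely transient* if there are finitely many disjoint nonempty convex sets $V_s$, open in $\Pi$ and with dense union, and indices $\nu(s,\theta)$, such that $\delta$ has a constant value $a_s$ on $V_s$ and

$$T(\pi|\theta,a_s)\in\overline V_{\nu(s,\theta)}\quad\text{whenever }\pi\in V_s\text{ and }\pi Q^{a_s}_\theta\ne0 .$$

By continuity the inclusion extends to $\pi\in\overline V_s$. This is the partition property of [14], except that the cells need not be polyhedral and $\delta$ is unrestricted on their boundaries.

**Definition 2.** A *finite controller* has finitely many nodes. At node $s$ it takes action $b$ with probability $\psi(b|s)$. After the signal $\theta$ it moves to node $r$ with probability $\psi(r|s,b,\theta)$. Its cost vectors are the unique solution of

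$$\alpha_s=\sum_b\psi(b|s)\Big[q^b+\beta\sum_{\theta,r}\psi(r|s,b,\theta)\,Q^b_\theta\alpha_r\Big].\tag{1}$$

It is *optimal at* $\pi$ if $\pi\alpha_s=C^*(\pi)$ for some $s$.

**Lemma 1.** (i) Suppose $\pi\alpha_s=C^*(\pi)$ and $\psi(b|s)>0$. Then $b$ is optimal at $\pi$, and $\pi Q^b_\theta\alpha_r=C^*(\pi Q^b_\theta)$ whenever $\psi(r|s,b,\theta)>0$.

(ii) If $C^*$ is piecewise linear, or some finitely transient policy is optimal, then some finite controller is optimal at every belief.

*Proof:* (i) Since $x\alpha_r\ge C^*(x)$ for all $x\ge0$, (1) gives $\pi\alpha_s\ge\sum_b\psi(b|s)U_bC^*(\pi)\ge C^*(\pi)$. Equality must hold in every term of positive weight.

(ii) Write $C^*(x)=\min_sx\alpha_s$ with no redundant vector. Since $C^*=U_*C^*$, each $\alpha_s$ has the form $q^b+\beta\sum_\theta Q^b_\theta\alpha_{r(\theta)}$. These equations define the controller.

In the second case, $a_s$ is optimal on $V_s$ and hence on $\overline V_s$. The controller $(a_s,\nu)$, started at a closed cell containing the belief, uses only optimal actions. ∎

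**Definition 3.** A signal matrix $\gamma$ is *regular* if its entries are positive and its rows are distinct. It is *rich* if, in addition, the origin is interior to the convex hull of the vectors

$$l_\theta=\big(\log(\gamma_{k\theta}/\gamma_{i\theta})\big)_{k\ne i}\in\mathbb R^{N-1},\qquad\theta\in S.$$

Richness does not depend on the reference state $i$. For $N=2$ every regular matrix is rich. For any $N$, a noisy informative symmetric channel with $N$ signals is rich, as are all matrices near it.

**Definition 4.** A model $\mathcal M_0$ is *frozen at the action* $a$ if $P^a=I$, $\gamma^a$ is regular, and there is a nonempty proper subset $\Omega_a$ of $\Omega$ such that:

- for $k\in\Omega_a$, $a$ is the only optimal action at $e_k$;
- for $k\notin\Omega_a$, $a$ is not optimal at $e_k$.

The optimal cost of $\mathcal M_0$ is denoted by $C_0$. We shall study the models near $\mathcal M_0$.

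**Example.** (a) Let $P^b=I$ and let $\gamma^b$ be regular for all $b$. Suppose each state has a unique cheapest action, not the same for all states. Since $U_bC_0(e_k)=q^b_k+\beta C_0(e_k)$, the model is frozen at the cheapest action of state 1.

(b) A machine is good (state 1) or bad (state 2). Running it, action $a$, has $P^a=I$, cost $(0,1)^T$ and a regular signal matrix. Replacing it costs 1 and leads to state 1. Then $C_0(e_1)=0$ and $C_0(e_2)=1$, and the model is frozen at $a$ with $\Omega_a=\{1\}$.

From now on we omit the superscript $a$. For a word $w=\theta_1\cdots\theta_n$ put $Q_w=Q_{\theta_1}\cdots Q_{\theta_n}$ and $T_w\pi=\pi Q_w/|\pi Q_w|$. The *path of $\pi$ along $w$* consists of the beliefs $T_v\pi$, where $v$ runs over the prefixes of $w$.

## 3. Finitely Transient Policies

The following notion covers both finitely transient policies and optimal finite controllers.

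**Definition 5.** A *cell system* is a finite family of nonempty closed sets $K_s\subset\Pi$ such that $K_s\cap K_r$ does not span $\mathbb R^N$ when $s\ne r$. Some cells are declared *active*. For each active $s$ and each $\theta$, an index $\nu(s,\theta)$ is given with $T_\theta K_s\subset K_{\nu(s,\theta)}$.

Iteration defines $\nu(s,w)$ as long as every step starts from an active cell. A word $w$ is *separating* if $\nu(s,w)$ and $\nu(r,w)$ are defined and different for some $s,r$.

We use the following hypothesis.

**(H)** $\gamma$ is regular, and $P$ is irreducible and invertible with positive diagonal.

Near a frozen model, (H) is equivalent to irreducibility of $P$.

Let $p$ be a strictly positive probability vector on $S$, and let $\Pr$ denote the law of a word with independent letters of distribution $p$. This is only a way of counting words, and need not be the law of the signals.

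**Lemma 2.** There is $\kappa_0\in(0,1)$, depending only on $N$ and $p$, with the following property. Under (H), for any finite sets $D,D'$ of nonzero proper subspaces of $\mathbb R^N$,

$$\Pr\{w\in S^n: WQ_w\in D'\text{ for some }W\in D\}\le\kappa_0^{\,n-1}\sqrt{\#D\,\#D'} .$$

The proof is in the Appendix. Put $\kappa=\kappa_0^{1/(N-1)}$.

**Theorem 1.** Under (H), for every cell system there is a constant $K$ such that

$$\Pr\{w\in S^n: w\text{ is separating}\}\le K\kappa^n\quad\text{for all }n .$$

The rate $\kappa<1$ depends only on $N$ and $p$.

*Proof:* Every product of $N-1$ matrices $Q_\theta$ is positive. By Birkhoff's contraction theorem [15], the diameter of $T_w\Pi$ tends to zero uniformly as the length of $w$ grows. Choose $n_0$ so that, for words of length at least $n_0$, this diameter is smaller than the distance between any two disjoint cells.

Let $w=\theta_1\cdots\theta_n$ be separating, and let $s_t,r_t$ be the two sequences of indices. They differ at every time $t\le n$. For $t\ge n_0$ the cells $K_{s_t}$ and $K_{r_t}$ both meet $T_{\theta_1\cdots\theta_t}\Pi$, so they intersect. Hence

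$$W_t=\operatorname{span}(K_{s_t}\cap K_{r_t})$$

belongs to a finite set $D$ of nonzero proper subspaces determined by the system. Moreover $W_tQ_{\theta_{t+1}}\subset W_{t+1}$, so $\dim W_t$ is nondecreasing.

Put $\ell=\lfloor(n-n_0)/(N-1)\rfloor$. Among the $N$ times $n_0,n_0+\ell,\dots,n_0+(N-1)\ell$, two consecutive ones give the same dimension. The subword between them maps a member of $D$ onto a member of $D$. By Lemma 2, the probability of this is at most $(N-1)\,\#D\,\kappa_0^{\ell-1}$. ∎

We next describe the sets of words that will be compared with this bound. For each $m$ choose integers $n_\theta(m)$ with sum $m$ and $|n_\theta(m)-mp_\theta|\le1$. Let $\mathcal C$ be a finite set of vectors in $\mathbb Z^\Theta$, each with sum zero. For $c\in\mathcal C$, let $\mathcal B_c$ be the set of words in which each $\theta$ occurs exactly $n_\theta(m)+c_\theta$ times. These words are called *blocks*. When $P=I$, all blocks in $\mathcal B_c$ have the same matrix.

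A *tree* is a sequence of sets of words of the form

$$\mathcal T_0=\{\text{empty word}\},\qquad\mathcal T_{n+1}=\{uw:\ w\in\mathcal T_n,\ u\in\mathcal B_{c(w)}\},$$

where $c(w)\in\mathcal C$ may depend on $w$ in any way.

**Lemma 3.** If $m$ is sufficiently large in terms of $N$, $p$ and $\mathcal C$, there is $\omega>\kappa^m$ such that $\Pr(\mathcal T_n)\ge\omega^n$ for every tree. Hence, under (H), no tree consists entirely of separating words of a cell system.

*Proof:* By Stirling's formula, $\omega=\min_c\Pr(\mathcal B_c)$ is of order $m^{-(\Theta-1)/2}$. This exceeds $\kappa^m$ for large $m$. Induction gives $\Pr(\mathcal T_n)\ge\omega^n$. If all the words were separating, Theorem 1 would give $\omega^n\le K\kappa^{mn}$ for all $n$. ∎

The point is that $m$ can be fixed *before* $P$ is chosen.

**Theorem 2.** Let $\mathcal M_0$ be frozen at $a$, with $\gamma^a$ rich. There is $\varepsilon>0$ such that, in every model sufficiently close to $\mathcal M_0$ with $P^a$ irreducible, no finitely transient policy is ε-optimal.

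*Proof:* Take $i\in\Omega_a$ and $j\notin\Omega_a$. On the interior of $\Pi$ use the coordinates $\xi=(\log(\pi_k/\pi_i))_{k\ne i}$. In $\mathcal M_0$, the map $T_\theta$ is translation by $l_\theta$. By richness there is a positive $p$ with $\sum p_\theta l_\theta=0$, and the differences $l_\theta-l_1$ span $\mathbb R^{N-1}$. So, for some $R_0$, every point is within $R_0$ of an integer combination of these differences.

Put $R_1=R_0+\sum_\theta|l_\theta|+2$. Choose a finite $\mathcal C$ so that every point of norm at most $R_1$ is within $R_0$ of $\sum c_\theta l_\theta$ for some $c\in\mathcal C$. Fix $m$ as in Lemma 3.

Let $B\subset B'$ be closed balls with a common centre $\xi_0$ and radii $R_1$ and $R_1+m\max|l_\theta|+2$. Take the coordinates of $\xi_0$ so negative that $a$ is the only optimal action of $\mathcal M_0$ on $B'$. A long word $v$ with letter frequencies near the $j$-th row of $\gamma$ takes $\xi_0$ close to $e_j$. Fix such a $v$ for which $a$ is not optimal at $T_v\xi_0$.

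There is now $\varepsilon>0$ such that all models near $\mathcal M_0$ have these properties:

(a) $U_bC^*>C^*+\varepsilon$ on $B'$ for $b\ne a$, and $U_aC^*>C^*+\varepsilon$ near $T_v\xi_0$.

(b) $T_\theta\xi_0\in B$ for all $\theta$, and the path of any point of $B$ along a block lies in the interior of $B'$.

(c) For each $\xi\in B$ there is $c\in\mathcal C$ such that $T_u^{-1}\xi\in B$ for all $u\in\mathcal B_c$.

For (c), note that $|\sum n_\theta(m)l_\theta|\le\sum|l_\theta|$. In $\mathcal M_0$ a suitable $c$ therefore puts $T_u^{-1}\xi$ within $R_1-2$ of $\xi_0$. All three properties hold in $\mathcal M_0$ with a margin, and they concern finitely many maps on compact sets, so they persist.

Suppose $\delta$ is finitely transient and ε-optimal. Since $C(\pi|\delta)\ge U_{\delta(\pi)}C^*(\pi)$, (a) gives $\delta=a$ on $B'$ and $\delta\ne a$ near $T_v\xi_0$. Disjoint open convex sets are separated by a hyperplane. Hence the sets $K_s=\overline V_s$ form a cell system, with $s$ active when $a_s=a$. Every cell meeting the interior of $B'$ is active.

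Some $\xi\in B$ lies in two different cells $K_s,K_r$. Otherwise the connected set $B$ meets only one cell $K_s$, and (b) gives $\nu(s,\theta)=s$ for all $\theta$. Then $T_v\xi_0\in\overline V_s$, although $\delta\ne a$ near this point.

Starting from $\xi$ and applying (c) repeatedly, we obtain a tree with $T_w^{-1}\xi\in B$ for each of its words $w$. By (b), the path of $T_w^{-1}\xi$ along $w$ lies in the interior of $B'$. Since $T_w$ is a local homeomorphism, there are two nearby points whose paths also lie there and end in $V_s$ and $V_r$ respectively. An open cell meets no other closed cell, so $w$ is separating. This contradicts Lemma 3. ∎

## 4. Properties of $C^*$

In this section richness is not assumed, so there may be many states and only two signals. We shall confine the belief to a neighbourhood of one edge of $\Pi$. Throughout, $\mathcal M_0$ is frozen at $a$, and in Lemmas 4–6 the symbol $\gamma$ denotes its signal matrix.

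**Lemma 4.** Put $\ell_k(p)=\sum_\theta p_\theta\log\gamma_{k\theta}$. There are $i\in\Omega_a$, $j\notin\Omega_a$ and a positive probability vector $p$ such that $\ell_i(p)=\ell_j(p)>\ell_k(p)$ for all $k\ne i,j$.

*Proof:* By Gibbs' inequality, $\ell_k$ is strictly the largest of the forms at the $k$-th row of $\gamma$. So no form is a convex combination of two others, and any three forms agree only on a subspace of codimension two in $\mathbb R^\Theta$.

Remove these subspaces from the open positive orthant. The remaining set is connected and dense in the orthant. On it the function $\max_{k\in\Omega_a}\ell_k-\max_{k\notin\Omega_a}\ell_k$ takes both signs, so it has a zero. Normalize that zero. ∎

Fix these $i,j,p$.

**Lemma 5.** There are arbitrarily small $\tau>0$ such that $C_0(e_i+te_j)$ is not affine in $t\in[\tau,2\tau]$.

*Proof:* Otherwise it equals $\alpha_i+t\alpha_j$ on some interval $[0,t_0]$. For small $t$ the action $a$ is optimal, and $C_0=U_aC_0$ gives $\alpha_k=q^a_k+\beta\alpha_k$ for $k=i,j$. Thus $C_0(x)=x\bar\alpha$ at some $x=e_i+te_j$ with $t>0$, where $\bar\alpha=q^a/(1-\beta)$ is the cost vector of using $a$ forever.

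At any $x$ with this property,

$$x\bar\alpha=C_0(x)\le xq^a+\beta\sum_\theta C_0(x\Gamma_\theta)\le xq^a+\beta x\bar\alpha=x\bar\alpha .$$

So $a$ is optimal at $x$, and every $x\Gamma_\theta$ has the same property. Iterate a signal with $\gamma_{j\theta}>\gamma_{i\theta}$ and pass to the limit. It follows that $a$ is optimal at $e_j$, a contradiction. ∎

**Lemma 6.** Given $L$, there are $\mathcal C$ and $m$ as in Lemma 3, and

- a compact set $Y\subset\Pi$ on which $a$ is the only optimal action of $\mathcal M_0$,
- a convex set $Z\subset\Pi$ with nonempty interior, and nonempty subsets $Z^-,Z^+$ of $Z$,
- a neighbourhood $O$ of $e_i$ in $\Pi$,

with the following property. Let the model be sufficiently close to $\mathcal M_0$, and let $g$ be homogeneous, $L$-Lipschitz and sufficiently close to $C_0$ on $\Pi$. Then there is a tree all of whose words $w$ satisfy (i) and (ii), and (iii) holds.

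(i) The path of every point of $Z$ along $w$ lies in $Y$.

(ii) The function $\pi\mapsto g(\pi Q_w)$ is not affine on any segment joining $Z^-$ to $Z^+$.

(iii) If $P$ is irreducible, every point of $O$ has a path within $Y$ to $Z^-$, and one to $Z^+$.

*Proof:* **Step 1. Constants.** The numbers $\log(\gamma_{j\theta}/\gamma_{i\theta})$ have $p$-mean zero and are not all equal. Write $\gamma_k(u)$ for the product of the $\gamma_{k\theta}$ over the letters of $u$. We can choose $\mathcal C=\{c,-c\}$ and $\Lambda\ge8$, independently of $m$, so that on the two block classes $\mathcal B_\pm$ the ratios $\lambda_\pm=\gamma_j(u)/\gamma_i(u)$ satisfy

$$2\le\lambda_+\le\Lambda,\qquad 2\le1/\lambda_-\le\Lambda .$$

Put $\rho=1/(2\Lambda)\le1/16$ and $\Lambda_1=16\Lambda^2$. Fix $m$ so large that Lemma 3 applies and $\gamma_k(u)/\gamma_i(u)\le\rho/2$ for all blocks $u$ and all $k\ne i,j$. Lemma 4 makes this possible. Put $R=2\Lambda_1^5(\min\gamma_{k\theta})^{-m}$.

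Let $E$ be the diagonal matrix with entry 1 in position $i$ and $\tau<1$ elsewhere. In this proof a nonzero vector $x\ge0$ represents the belief proportional to $xE$. Let $Y$ be represented by $\{|x|\le Rx_i\}$. Choose $\tau$ as in Lemma 5, so small that $Y$ has the required property.

For a continuous function $\varphi$ on an interval $J$, let $d(\varphi,J)$ be its uniform distance from the affine functions. Define $d_0>0$ by

$$2d_0=d\big(t\mapsto C_0(e_i+\tau te_j),\,[1,2]\big).$$

Fix $\zeta>0$ with $\zeta\le1/(100\Lambda_1^2)$ and $5\Lambda L\zeta<d_0$.

Write $x=(y,z)$ with $y=(x_i,x_j)$; for $N=2$ there is no $z$. Let $X=\{x\ge0:|z|\le\zeta|y|\}$.

- $Z$ is represented by the $x\in X$ with $1/\Lambda_1\le x_j/x_i\le\Lambda_1$.
- $Z^-$ and $Z^+$ are its parts where $x_j/x_i\le1/(4\Lambda)$ and $x_j/x_i\ge4\Lambda$.
- $O$ is represented by the $x$ with $|z|<\zeta|y|$ and $x_j<x_i/(4\Lambda)$.

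All constants are now fixed. Below, $o(1)$ tends to zero as the model tends to $\mathcal M_0$, uniformly in all words.

**Step 2. Reduction to two coordinates.** For a block $u$ put

$$H_u=\frac{EQ_uE^{-1}}{\gamma_i(u)}=\begin{pmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{pmatrix}\ge0 .$$

Then $H_{11}=\operatorname{diag}(1,\lambda_\pm)+o(1)$, the blocks $H_{12},H_{21}$ are $o(1)$, and $\|H_{22}\|\le\rho/2+o(1)$. In particular $XH_u\subset X$.

For a concatenation $w$ of blocks, let $H_w$ be the corresponding product. Define $G_w=0$ for the empty word, and recursively

$$M_{u,w}=H_{11}+H_{12}G_w,\qquad G_{uw}=(H_{21}+H_{22}G_w)M_{u,w}^{-1}.$$

If $\|G_w\|\le1$, then $M_{u,w}=\operatorname{diag}(1,\lambda_\pm)+o(1)$ has an inverse of norm at most $2\Lambda$, and $\|G_{uw}\|\le2\Lambda\rho=1$. So these bounds hold for all words. The projections $\operatorname{pr}_w(x)=y+zG_w$ satisfy

$$\operatorname{pr}_w(xH_u)=\operatorname{pr}_{uw}(x)\,M_{u,w}.\tag{2}$$

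Iterating (2), we see that

$$\text{the }y\text{-part of }xH_w\text{ equals }\operatorname{pr}_w(x)M_w\tag{3}$$

for a matrix $M_w$. Taking $z=0$ shows that $M_w$ is the upper left block of $H_w$, so $M_w\ge0$.

If a real vector $x$ has $\operatorname{pr}_{uw}(x)=0$, then $|y|\le|z|$. Its image $xH_u$ lies in the kernel of $\operatorname{pr}_w$ and has $z$-part of norm at most $\rho|z|$. Apply this repeatedly to $x-(\operatorname{pr}_w(x),0)$. For any $x$ and any word $w$ of $n$ blocks we get

$$|xH_w-(\operatorname{pr}_w(x),0)H_w|\le\rho^n|z|.$$

Put $g_w(y)=g((y,0)H_wE)$. It follows that, if $x\ge0$ and $\operatorname{pr}_w(x)\ge0$,

$$|g(xH_wE)-g_w(\operatorname{pr}_w(x))|\le L\rho^n|z| .\tag{4}$$

**Step 3. The tree.** Together with the tree we construct, for $w\in\mathcal T_n$, an interval $J_w\subset[1/(2\Lambda),2\Lambda]$ with $\max J_w\le2\min J_w$ and

$$d_w:=d(g_w(1,\cdot),J_w)\ge d_0\,16^{-n}.\tag{5}$$

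For the empty word take $[1,2]$. Then (5) holds because $g$ is close to $C_0$.

Given $J_w$, consider its left, middle and right subintervals of half its length. Suppose a function is within $d$ of an affine function on each of them. Adjacent affine functions differ by at most $2d$ on their overlap, and hence by at most $6d$ on the outer half. So the function is within $7d$ of the middle affine function on all of $J_w$. Consequently one of the three subintervals, $J'$, has $d(g_w(1,\cdot),J')\ge d_w/7$. Also $\max J'\le\frac32\min J'$.

Use the class $\mathcal B_+$ if $\max J'\ge1$, and $\mathcal B_-$ otherwise. For $u$ in that class write

$$(1,t)M_{u,w}=\sigma(t)\,(1,\chi(t)).$$

On $[1/(2\Lambda),2\Lambda]$ we have $\sigma=1+o(1)$, and $\chi(t)=\lambda_\pm t+o(1)$ is increasing. The interval $J'/\lambda_\pm$ lies in $[2/(3\Lambda),\Lambda]$. Hence $J_{uw}=\chi^{-1}(J')$ has the required position and ratio of endpoints.

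The substitution $y\mapsto yM_{u,w}$ carries linear functions to linear functions, and $\sigma\ge7/8$. So $t\mapsto g_w((1,t)M_{u,w})$ has distance at least $d_w/8$ from the affine functions on $J_{uw}$. Now apply (4) to $x=(1,t,0)H_u$, whose $z$-part is $o(1)$. This gives

$$d_{uw}\ge d_w/8-o(1)\rho^n\ge d_0\,16^{-n-1}.$$

**Step 4. Proof of (i) and (ii).** Let $w=w'w''$ be a word of the tree, split between blocks. Take $\bar x=(1,\bar t,0)$ with $\bar t\in J_w$, and put $\bar x'=\bar xH_{w'}\in X$. By (2) and Step 3, $\operatorname{pr}_{w''}(\bar x')$ is a positive multiple of $(1,t')$ for some $t'\in J_{w''}$. It differs from $\bar y'$ by at most $\zeta|\bar y'|$. Hence $|\bar y'|\le3\Lambda\bar x'_i$.

Let $x$ represent a point of $Z$, with $x_i=1$. Then $|z|\le1/(50\Lambda_1)$, so each coordinate of any projection of $x$ is within two per cent of the corresponding coordinate of $y$. Therefore, coordinatewise,

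$$\Lambda_1^{-2}\operatorname{pr}_{w'}(\bar x)\le\operatorname{pr}_{w'}(x)\le\Lambda_1^{2}\operatorname{pr}_{w'}(\bar x).$$

By (3) and $M_{w'}\ge0$, the same comparison holds between the $y$-parts of $\bar x'$ and $x'=xH_{w'}$. Since $x'\in X$, we obtain

$$|x'|\le6\Lambda\Lambda_1^4\,x'_i\le\Lambda_1^5\,x'_i .$$

A prefix of a block increases the ratio $|x'|/x_i'$ by a factor of at most $2(\min\gamma_{k\theta})^{-m}$. This proves (i).

Next let $x^\pm$ represent points of $Z^\pm$, and let $w\in\mathcal T_n$. The cone spanned by $\operatorname{pr}_w(x^-)$ and $\operatorname{pr}_w(x^+)$ contains $(1,t)$ for all $t\in J_w$. Thus $(1,t)=\operatorname{pr}_w(x(t))$, where $x(t)$ is affine in $t$ and lies in the cone spanned by $x^\pm$. That cone is contained in $X$, so $|y(t)|\le2(1+t)\le5\Lambda$ and $|z(t)|\le5\Lambda\zeta$.

If (ii) failed for this segment, homogeneity would make $g(x(t)H_wE)$ affine in $t$. Then (4) would give $d_w\le5\Lambda L\zeta\rho^n<d_016^{-n}$, contrary to (5).

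**Step 5. Proof of (iii).** Start in $O$ and apply one block of $\mathcal B_+$ repeatedly. The iterates remain in $X$. While $t=x_j/x_i\le4\Lambda$, the next ratio satisfies

$$\tfrac32t\le t'\le2\Lambda t+o(1).$$

Here the lower bound uses $x'_j\ge x_j(H_u)_{jj}$. By irreducibility $t$ becomes positive, so it eventually reaches $4\Lambda$. The last iterate before then with $t\le1/(4\Lambda)$ has $t\ge1/\Lambda_1$, and so lies in $Z^-$. The first iterate with $t\ge4\Lambda$ has $t\le\Lambda_1$, and so lies in $Z^+$. The path up to that time lies in $Y$, by the estimate for prefixes in Step 4. ∎

**Theorem 3.** Let $\mathcal M_0$ be frozen at $a$. There are a state $i\in\Omega_a$ and a neighbourhood $O$ of $e_i$ with the following property. In every model sufficiently close to $\mathcal M_0$ with $P^a$ irreducible, no finite controller is optimal at any point of $O$. In particular, $C^*$ is not piecewise linear and no finitely transient policy is optimal.

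*Proof:* Apply Lemma 6 to $g=C^*$, with an $L$ valid near $\mathcal M_0$. We may assume that $a$ remains the only optimal action on $Y$.

Suppose a controller is optimal at a point of $O$. For each distinct cost vector $\alpha$ of the controller put

$$K_\alpha=\{\pi\in\Pi:\pi\alpha=C^*(\pi)\},$$

and discard the empty sets. For $\alpha\ne\alpha'$, the intersection $K_\alpha\cap K_{\alpha'}$ lies in the hyperplane $x(\alpha-\alpha')=0$.

Call $\alpha$ active if $\alpha=\alpha_s$ for a node $s$ with $\psi(a|s)>0$. Fix such a node, and put $\nu(\alpha,\theta)=\alpha_r$ for some $r$ with $\psi(r|s,a,\theta)>0$. By Lemma 1(i), this is a cell system in which every cell meeting $Y$ is active.

By Lemma 6(iii), there are points $\pi^\pm\in Z^\pm$ lying in cells $K_{\alpha^\pm}$. For every word $w$ of the tree, $\nu(\alpha^-,w)$ and $\nu(\alpha^+,w)$ are defined, by Lemma 6(i). Suppose both equal $\alpha$. The concave function $C^*(\pi Q_w)$ is at most $\pi Q_w\alpha$, with equality at $\pi^-$ and $\pi^+$. It is therefore affine between these points, contrary to Lemma 6(ii).

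So every word of the tree is separating, which contradicts Lemma 3. The last assertion of the theorem follows from Lemma 1(ii). ∎

**Corollary.** Let $\mathcal M_0$ be as in Example (a). In every sufficiently close model whose transition matrices are all irreducible, no finite controller is optimal at any belief. Hence, whenever $N,\Theta,\#A\ge2$, the models with piecewise linear optimal cost are not dense.

*Proof:* Take $i$ and $O$ from Theorem 3, and suppose a controller is optimal somewhere. By Lemma 1(i), it remains optimal after any action it may take and any signal. After $N-1$ steps the belief is positive, because each transition matrix enlarges every proper support.

Put $\Phi(x)=\sum_{k\ne i}\sqrt{x_k/x_i}$. By regularity there is $\mu<1$ such that $\sum_\theta(\gamma^b_{i\theta}\gamma^b_{k\theta})^{1/2}\le\mu$ for all $b$, all $k\ne i$ and all nearby models. Thus

$$\sum_\theta\gamma^b_{i\theta}\,\Phi(x\Gamma^b_\theta)\le\mu\,\Phi(x).$$

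If the entries of $P^b-I$ are at most $\eta$ in modulus, then

$$\Phi(xP^b)\le(1-\eta)^{-1/2}\big[\Phi(x)+N\sqrt\eta\,(1+\Phi(x))\big].$$

For small $\eta$, every action therefore has a signal after which the new value of $\Phi$ is at most $\frac{1+\mu}2\Phi+2N\sqrt\eta$. If $\eta$ is small enough, repeating such signals brings the belief into $O$. This contradicts Theorem 3.

Finally, models as in Example (a) exist in all the stated sizes. The nearby models with positive transition matrices form a nonempty open set. ∎

**Remark 1.** Irreducibility cannot be omitted from Theorems 2 and 3. In Example (b) take

$$P^a=\begin{pmatrix}1-h&h\\0&1\end{pmatrix},\qquad\Theta=2,\qquad\gamma_{11}=\frac{1+h}{3(1-h)},\qquad\gamma_{21}=\frac{2(1+h)}3 .$$

For small $h\ge0$, the cost of running minus the cost of replacing is concave, negative at $e_1$ and positive at $e_2$. So it has one zero, at odds $\pi_2/\pi_1=t(h)$, where $t$ is continuous and $t(0)>0$. Hence $y^*=t(h)/h$ is an integer for some arbitrarily small $h>0$. Fix such an $h$.

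In the variable $y=\pi_2/(h\pi_1)$ the signals act by $y\mapsto2^{\pm1}(y+1)$. Let $y_0,\dots,y_n=y^*$ be a path in $[0,y^*]$, and let $s_k$ be the sum of its first $k$ exponents. Then $2^{s_k}\le y^*$, and

$$y_0=2^{-s_n}y^*-\sum_{k<n}2^{-s_k}.$$

Thus $y_0$ is an integer multiple of $2^{-\lfloor\log_2y^*\rfloor}$. There are finitely many such starting points, and they cut $\Pi$ into cells as in Definition 1. So the optimal policy is finitely transient.

Exactly solvable models therefore accumulate at this frozen model. By Theorem 3, none sufficiently near it allows the running machine both to fail and to recover.

## 5. Algorithm

The method of successive approximation in [14] stores each $f_n$ as a finite list of vectors. Let $v_n$ be the least number of linear functions whose minimum is $f_n=U_*^n0$. The next bound holds for each of the models considered, and not only in a worst case.

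**Theorem 4.** Let $\mathcal M_0$ be frozen at $a$. There are $c_1>0$ and $c_2>1$ such that $v_n\ge c_1c_2^{\,n}$ for all $n$, in every model sufficiently close to $\mathcal M_0$ with $P^a$ irreducible.

*Proof:* Choose $k_0$ and a neighbourhood of $\mathcal M_0$ such that, for all $k\ge k_0$, Lemma 6 applies to $g=f_k$ and $f_{k+1}=U_af_k$ on $Y$. Let $D_k$ be the set of hyperplanes on which two of the $v_k$ linear functions of $f_k$ agree. Then $\#D_k\le v_k^2$.

Fix $k\ge k_0$, and take $w\in\mathcal T_n$ in the tree for $f_k$. By Lemma 6(i) we may expand the recursion along $w$. On $Z$ this gives

$$f_{k+mn}(\pi)=\beta^{mn}f_k(\pi Q_w)+\varphi(\pi).$$

Here $\varphi$ collects the immediate costs and the branches leaving $w$, and is concave.

By Lemma 6(ii) the first term is not affine on $Z$. Hence two of its pieces meet along a facet passing through the interior of $Z$. This facet spans a hyperplane $W$ with $WQ_w\in D_k$. A sum of concave functions is nondifferentiable wherever a summand is, so $W\in D_{k+mn}$. Lemmas 2 and 3 now yield

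$$\omega^n\le\Pr(\mathcal T_n)\le\kappa_0^{\,mn-1}\,v_k\,v_{k+mn}.$$

We have $\omega>\kappa^m\ge\kappa_0^m$. For $k_0\le k<k_0+m$, the number $v_k$ is at most the number of $k$-step plans, which is bounded independently of the model. The assertion follows. ∎

**Remark 2.** The neighbourhoods in Theorems 2–4 depend on $\mathcal M_0$ and on the constant of [3], and we have not estimated them numerically. Theorem 2 concerns uniform ε-optimality of finitely transient policies. It is consistent with the existence of ε-optimal piecewise constant policies [14] and of ε-optimal finite controllers [8].

## Appendix

We use the complex case of Theorem 1.1 of [3].

**Theorem (Becker and Breuillard).** For each $N$ there is $\epsilon_N\in(0,1]$ with the following property. Let $\mathbb G\le GL_N(\mathbb C)$ be a connected semisimple algebraic group. Let a finite set $F$ generate a Zariski dense subgroup $G$ of $\mathbb G$, and let $H\le G$ be a subgroup that is not Zariski dense. Then every unit vector of $\ell^2(G/H)$ is moved a distance at least $\epsilon_N$ by some element of $F$.

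*Proof of Lemma 2:* Put $\Delta_\theta=Q_1^{-1}Q_\theta=\Gamma_1^{-1}\Gamma_\theta$. Let $F$ consist of the matrices $\Delta_\theta$ and $Q_1^{-1}\Delta_\theta Q_1$, $\theta\in S$, each scaled by a positive number to have determinant one. Let $G$ be the group they generate, and $\mathbb G\le SL_N(\mathbb C)$ its Zariski closure.

*The group $\mathbb G$ is connected.* A character of the diagonal torus takes positive values on positive diagonal matrices. So if a power of the character is trivial on a group of such matrices, the character itself is trivial on it. The Zariski closure of that group is therefore a torus. Hence $\mathbb G$ is generated by two tori, and is connected [10].

*The group $\mathbb G$ is irreducible.* The rows of $\gamma$ are distinct probability vectors, so the tuples $(\gamma_{k\theta}/\gamma_{k1})_\theta$ are distinct. Thus a subspace invariant under all $\Delta_\theta$ is a coordinate subspace. If $W\subset\mathbb C^N$ is invariant under $G$, then both $W=\mathbb C^J$ and $WQ_1^{-1}=\mathbb C^{J'}$ are coordinate subspaces. The positive diagonal of $Q_1$ gives $J'\subset J$, and comparison of dimensions gives $J'=J$. So $J$ is a closed set of states for $P$, and is empty or equal to $\Omega$.

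*The group $\mathbb G$ is semisimple.* Its radical has a nonzero weight space, by the Lie–Kolchin theorem. The connected group $\mathbb G$ preserves that space, which is therefore all of $\mathbb C^N$. So the radical is a connected group of scalars in $SL_N$, and is trivial.

Let $\mathcal X$ be the set of nonzero proper subspaces of $\mathbb R^N$, with counting measure. The formula $(\mathsf R(g)\phi)(W)=\phi(Wg)$ defines a unitary representation of $GL_N(\mathbb R)$ on $\ell^2(\mathcal X)$ in which scalars act trivially. By irreducibility, the stabilizer in $G$ of a point of $\mathcal X$ is not Zariski dense. Apply the quoted theorem on each $G$-orbit and add. This gives

$$\sum_{g\in F}\|\mathsf R(g)\phi-\phi\|^2\ge\epsilon_N^2\|\phi\|^2\qquad(\phi\in\ell^2(\mathcal X)).$$

Let $\mathsf M=\sum_\theta p_\theta\mathsf R(Q_\theta)$. For a unit vector $\phi$,

$$\|\mathsf M^2\phi\|^2=1-\tfrac12\sum_{u,u'\in S^2}\Pr(u)\Pr(u')\,\|\phi-\mathsf R(Q_u^{-1}Q_{u'})\phi\|^2 .$$

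The pairs $(u,u')=(11,1\theta)$ and $(11,\theta1)$ give all the elements of $F$, up to scalars. Hence $\|\mathsf M^2\|\le\kappa_0^2$, where

$$\kappa_0=\Big(1-\tfrac12\epsilon_N^2\min_\theta p_\theta^4\Big)^{1/4}.$$

Since $\|\mathsf M\|\le1$, it follows that $\|\mathsf M^n\|\le\kappa_0^{n-1}$. The probability in Lemma 2 is at most the expected number of $W\in D$ with $WQ_w\in D'$. That expectation is

$$\langle\mathsf M^n1_{D'},1_D\rangle\le\kappa_0^{\,n-1}\sqrt{\#D\,\#D'} .\qquad∎$$
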